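# A Short Proof of the Coreset Bounds for k-Means with Noisy, Balanced and Well-Separated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Coresets for Clustering with Noisy Data* concerns a dataset $P$ whose optimal $k$-means clusters are balanced and well separated, observed through independent additive noise with Bernstein moment bounds. It bounds two measures of how well a coreset of the noisy data represents $P$. We give a short, self-contained proof of this theorem. The original argument first shows that, with high probability, every near-optimal solution for the noisy data has a center near each true cluster. We replace this step by a pigeonhole count. The result is one inequality that holds for every center set and every realization of the noise, and the theorem follows from it by Markov's inequality and an elementary tail estimate. The proof needs no lower bound on the number of points. It also replaces the separation factor $\Omega(\sqrt k)$ by a constant that depends only on the balance of the clusters, with the exponentially small error term scaled accordingly.

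## 1 Introduction

A coreset for $k$-means is a weighted set on which every choice of $k$ centers costs about as much as it does on the full dataset (Har-Peled & Mazumdar, 2004). Suppose that the dataset $P\subset\mathbb R^d$ has $n$ points and optimal cost $\mathsf{OPT}$, and that we only see a copy $\widehat P$ in which each coordinate carries noise of variance $\theta$. A coreset then has to be built from $\widehat P$, although its purpose is to cluster $P$.

The paper *Coresets for Clustering with Noisy Data*, cited below as [CND], shows that noise harms costs much more than it harms solutions. Costs may move by order $\theta nd$. On balanced and well-separated data, however, an optimal solution for $\widehat P$ exceeds $\mathsf{OPT}$ on $P$ by only $O(\theta kd)$, plus an exponentially small fraction of $\theta nd$. Theorem 3.1 of [CND] extends this to near-optimal solutions of any coreset of $\widehat P$.

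The proof in [CND, Appendix D.1] first treats $k=1$. It then estimates the noisy optimum cluster by cluster, shows that every near-optimal solution has a center near each true center, and bounds the effect of points that change cluster. It uses six auxiliary statements and a composition claim, together with the inequalities of Chebyshev, Chernoff and Bernstein and concentration of the Gaussian norm.

**Our contributions.** We prove the theorem from two short lemmas, without determining where near-optimal centers lie.

The first lemma is deterministic (Lemma 3.3). On balanced and well-separated data, it bounds the excess cost on $P$ of an arbitrary center set by its excess cost on $\widehat P$, plus two noise terms that do not depend on the centers. The idea is that a solution can give a second center to one cluster only by abandoning another, and abandoning a cluster costs more than a second center can save. Since the noise terms do not involve the centers, we need neither concentration within clusters nor a union bound over them. The second lemma bounds the expectation of one noise term (Lemma 3.4).

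The argument also weakens the hypotheses of [CND] (see Theorem 3.1):

- The condition $n\gg k^2$ is not needed.
- The approximation factor $\alpha$ may range over $[1,2]$ in place of $[1,1+\frac1k]$. It is unrestricted when the coreset has error at most $\frac12$.
- If cluster sizes and costs are balanced up to a factor $\gamma$, any separation factor $s\ge216\sqrt\gamma$ suffices. The exponentially small term is then $e^{-\Omega(s\sqrt d)}$, which is the term of [CND] when $s=\Omega(\sqrt k)$.

Appendix A describes related work and the ideas that we borrow. Appendix B contains the complete proof.

## 2 Model

The definitions in this section are those of [CND]. Datasets may contain repeated points, and $\|\cdot\|$ is the Euclidean norm.

**Coresets for $k$-means.** Let $\mathcal C$ be the family of $k$-point subsets of $\mathbb R^d$. For a set $S$ with weights $w\ge0$, write
$$\mathrm{cost}(S,C):=\sum_{x\in S}w(x)\,\mathrm{dist}(x,C)^2 .$$
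Datasets have unit weights, and $\mathrm{cost}(S,c)$ is the cost of a single center $c$. We call $S$ an *$\varepsilon$-coreset* of $P$ if $|\mathrm{cost}(S,C)-\mathrm{cost}(P,C)|\le\varepsilon\,\mathrm{cost}(P,C)$ for all $C\in\mathcal C$. We assume that $\mathsf{OPT}:=\min_{C\in\mathcal C}\mathrm{cost}(P,C)$ is positive.

**Noise model.** Let $X=(X_1,\dots,X_d)$ have independent coordinates of mean $0$ and variance $1$. Assume that they satisfy the *Bernstein condition* with a constant $b>0$:
$$\mathbb E|X_j|^m\le\tfrac12\,m!\,b^{m-2}\qquad\text{for all integers } m\ge2 .$$
The case $m=2$ is automatic. Gaussian and Laplace coordinates are examples.

**Definition 2.1 (Noise model I)** *Let $\theta\in[0,1]$. The observed dataset $\widehat P$ consists of the points $\widehat p=p+\xi_p$ for $p\in P$. The vectors $\xi_p$ are independent. Each is a copy of $X$ with probability $\theta$ and is $0$ otherwise.*

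**Approximation ratios.** Let $r_S(C):=\mathrm{cost}(S,C)/\min_{C'\in\mathcal C}\mathrm{cost}(S,C')$, with $0/0$ read as $1$. Thus $r_S(C)\ge1$.

**Definition 2.2 (Approximation-ratio coreset)** *A weighted set $S$ is an $(\alpha,\eta)$-approximation-ratio coreset of $P$ if every $C\in\mathcal C$ with $r_S(C)\le\alpha$ satisfies $r_P(C)\le(1+\eta)\,r_S(C)$.*

## 3 Theoretical results

**Main result.** The theorem assumes that $P$ is balanced and well separated, in the sense of Assumptions (1) and (2) below.

**Theorem 3.1 (Coresets for $k$-means under noise model I)** *Let $P\subset\mathbb R^d$ have $n$ points and satisfy Assumptions (1) and (2) with $\gamma\ge1$ and $s\ge216\sqrt\gamma$. Let $\widehat P$ follow noise model I, and put*
$$\tau:=b^2\exp\Big(-\frac{s\sqrt d}{288\,b\sqrt\gamma}\Big).$$
*With probability at least $0.8$, the following hold for every $\varepsilon\in[0,1]$ and every $\varepsilon$-coreset $S$ of $\widehat P$.*

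1. *$S$ is an $O\Big(\varepsilon+\frac{\theta nd}{\mathsf{OPT}}+\sqrt{\frac{\theta nd}{\mathsf{OPT}}}\Big)$-coreset of $P$.*
2. *For every $\alpha\in[1,2]$, and for every $\alpha\ge1$ if $\varepsilon\le\frac12$, the set $S$ is an $\big(\frac{\alpha}{1+4\varepsilon},\eta\big)$-approximation-ratio coreset of $P$, where*
$$\eta=O\Big(\frac{\theta kd}{\mathsf{OPT}}+\frac{(1-\frac1\alpha+\tau)\,\theta nd}{\mathsf{OPT}}+\Big(1-\frac1\alpha\Big)\Big).$$

*The constants in $O(\cdot)$ are absolute.*

In [CND], $b$ and $\gamma$ are constants, $s=\Omega(\sqrt k)$, and $\alpha\le1+\frac1k\le2$. Then $\tau=O(e^{-c\sqrt{kd}})$ for a constant $c>0$, which is the term written there as $e^{-O(\sqrt{kd})}$. So Theorem 3.1 contains both conclusions of [CND, Theorem 3.1]. The choice $S=\widehat P$, $\varepsilon=0$, $\alpha=1$ gives the following.

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, suppose that $n\le k/\tau$. With probability at least $0.8$, every optimal center set $\widehat C$ of $\widehat P$ satisfies $\mathrm{cost}(P,\widehat C)\le\mathsf{OPT}+O(\theta kd)$.*

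**Assumptions on data.** Fix an optimal solution $C^\star=\{c_1^\star,\dots,c_k^\star\}$ of $P$, with clusters $P_1,\dots,P_k$. By optimality, $c_i^\star$ is the mean of $P_i$. Put $n_i:=|P_i|$, $\mathsf{OPT}_i:=\mathrm{cost}(P_i,c_i^\star)$ and $a_i:=\max_{p\in P_i}\|p-c_i^\star\|$. *Balance* means that
$$\mathsf{OPT}_i\le\gamma\,\mathsf{OPT}_j\quad\text{and}\quad n_i\le\gamma\,n_j\qquad\text{for all } i,j. \tag{1}$$
*Separation* means that
$$\|c_i^\star-c_j^\star\|\ge s\,(a_i+a_j+\sqrt d)\qquad\text{for all } i\ne j. \tag{2}$$

These are the two assumptions of [CND] with the constants named. There $s=L\sqrt k$ for an unspecified constant $L$. Their proof needs $L$ to be large in terms of $\gamma$, since it requires disjoint balls of radius at least $4\sqrt{\gamma k}\,a_i$ around the optimal centers. Our condition on $s$ holds for every $k$ when $L\ge216\sqrt\gamma$, and for any fixed $L>0$ once $k$ is large. Some lower bound on $s$ is necessary, as Appendix C shows.

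**Proof overview of Theorem 3.1.** Set $R:=s\sqrt d/(36\sqrt\gamma)$, so that $R\ge6\sqrt d$. Let $\widehat P_i:=\{\widehat p:p\in P_i\}$, and define
$$W_i:=\mathrm{cost}(\widehat P_i,c_i^\star),\qquad V_i:=\frac1{n_i}\Big\|\sum_{p\in P_i}\xi_p\Big\|^2,\qquad T_i:=\sum_{p\in P_i}\|\xi_p\|^2\,\mathbf 1\{\|\xi_p\|>R\}.$$
Let $W,V,T$ be their sums over $i$. Thus $W$ is the cost of keeping the true centers and the true assignment on the noisy data. The term $V$ measures the drift of the cluster means, and $T$ collects the long noise vectors.

**Lemma 3.3 (Excess cost on $P$ versus $\widehat P$)** *Assume (1) and (2) with $s\ge216\sqrt\gamma$. For all vectors $(\xi_p)_{p\in P}$ and all $C\in\mathcal C$,*
$$\mathrm{cost}(P,C)-\mathsf{OPT}\le4\big(\mathrm{cost}(\widehat P,C)-W\big)+8V+64T.$$

**Lemma 3.4 (Long noise vectors)** *For $X$ as in Section 2 and any $R\ge6\sqrt d$,*
$$\mathbb E\big[\|X\|^2\,\mathbf 1\{\|X\|>R\}\big]\le16\,b^2e^{-R/(8b)}.$$

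If $C$ is $\alpha$-approximate for $\widehat P$, the first term on the right of Lemma 3.3 is at most $4(\alpha-1)W$. Moreover $\mathbb EV=\theta kd$, and $\mathbb ET\le16\tau\theta n$ by Lemma 3.4. These three bounds account for all the terms of $\eta$.

## 4 Conclusion, limitations, and future work

On balanced and well-separated data, the approximation-ratio bound of [CND] reduces to one deterministic inequality and three expectations. Lemma 3.3 assumes nothing about the noise, so it applies to any other noise model in which these expectations can be bounded.

We have not optimized the constants, and we do not revisit the lower bounds of [CND]. The proof expands squared distances around cluster means, so it is specific to $k$-means. It would be interesting to find an analogue of Lemma 3.3 for $k$-median.

## References

[CND] *Coresets for clustering with noisy data.* Manuscript.

V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, 2004.

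A. Carmel and R. Krauthgamer. Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491, 2026.

F. Götze, H. Sambale, and A. Sinulis. Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. arXiv:1903.05964, 2019.

S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *STOC*, 2004.

L. Huang, Z. Li, N. K. Vishnoi, R. Yang, and H. Zhao. Coresets for clustering under stochastic noise. In *NeurIPS*, 2025. arXiv:2510.23438.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*, 1994.

C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Annals of Statistics*, 2015. arXiv:1405.6672.

R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. In *FOCS*, 2006.

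## A Additional related work

**Coresets under noise.** The closest work is [CND]. The drift term $V$, and the idea of charging reassigned points to long noise vectors, already appear there. Our proof of item 1 and our passage from $\widehat P$ to $S$ are condensed forms of their Lemma D.3 and Claim 2.4. The new step is the inequality for all center sets in Lemma 3.3. It makes their separate analysis of $k=1$, their estimates of the noisy optimum and their structural lemma unnecessary (Lemmas D.2, D.4 and D.5 there).

Huang et al. (2025) prove a related bound for a specific sampling algorithm. They assume cost stability, limited outliers and $\theta nd\le\mathsf{OPT}$, so their theorem is different from the one considered here.

**Separated instances.** Ostrovsky et al. (2006) showed that near-optimal solutions of separated instances are close to the optimum. Under a margin condition, Levrard (2015) bounds the squared displacement of the centers by the excess cost. Inequality (5) below is a noisy statement of the same kind. Carmel & Krauthgamer (2026) study uniform sampling on balanced, separated instances. They localize good solutions and then split the cost into a part with fixed assignments and a boundary correction, as we do within a good cluster. Offsetting doubly covered clusters against uncovered ones resembles the counting in the local search analysis of Arya et al. (2004).

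**Probabilistic ingredients.** Controlling an empirical mean by its second moment and Markov's inequality follows Inaba et al. (1994). Tail bounds for the norm of a vector with independent sub-exponential coordinates are known; see Götze et al. (2019). We prove the case that we need by a variant of the usual truncation argument.

## B Missing details in Section 3

### B.1 Proof of Lemma 3.3: Excess cost on $P$ versus $\widehat P$

Let $\rho_i:=6\sqrt\gamma\,(a_i+R)$, and let $B_i$ be the open ball of radius $3\rho_i$ around $c_i^\star$. These balls are disjoint by (2), because $3(\rho_i+\rho_j)=18\sqrt\gamma\,(a_i+a_j)+s\sqrt d$.

Let $c_i$ be a point of $C$ nearest to $c_i^\star$. The points $c_i$ need not be distinct. Put
$$\delta_i:=\|c_i-c_i^\star\|,\qquad \Phi:=\sum_i n_i\delta_i^2,\qquad M:=\min_i n_i\rho_i^2 .$$
Since $c_i^\star$ is the mean of $P_i$, we have $\mathrm{cost}(P,C)\le\sum_i\mathrm{cost}(P_i,c_i)=\mathsf{OPT}+\Phi$. It therefore suffices to bound $\Phi$.

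**Counting.** Call $i$ *far* if $\delta_i>\rho_i$. Call $i$ *good* if it is not far and $c_i$ is the only point of $C$ in $B_i$.

Let $f$ be the number of far indices, so that $\Phi\ge fM$. The other $k-f$ indices have their centers $c_i$ in distinct balls. This leaves $f$ points of $C$, each lying in at most one ball. Hence at most $2f$ indices are not good.

**Good clusters.** Let $i$ be good and $p\in P_i$. Note that $a_i$ and $R$ are at most $\rho_i/2$.

- If $\|\xi_p\|\le\rho_i/2$, then $\|\widehat p-c_i^\star\|\le\rho_i$. So $\widehat p$ is within $2\rho_i$ of $c_i$ and at least $2\rho_i$ from every other point of $C$. Thus $\mathrm{dist}(\widehat p,C)=\|\widehat p-c_i\|$.
- Otherwise $\|\xi_p\|>R$, and $\|\widehat p-c_i\|\le\|\xi_p\|+a_i+\rho_i\le4\|\xi_p\|$.

It follows that $\mathrm{cost}(\widehat P_i,C)\ge\mathrm{cost}(\widehat P_i,c_i)-16T_i$. Expand the squares around $c_i^\star$, using $\sum_{p\in P_i}(\widehat p-c_i^\star)=\sum_{p\in P_i}\xi_p$. This gives
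$$\mathrm{cost}(\widehat P_i,C)-W_i\ \ge\ n_i\delta_i^2-2\Big\langle c_i-c_i^\star,\sum_{p\in P_i}\xi_p\Big\rangle-16T_i\ \ge\ \tfrac12n_i\delta_i^2-2V_i-16T_i, \tag{3}$$
where the last step is Cauchy–Schwarz followed by $2\delta_i\sqrt{n_iV_i}\le\frac12n_i\delta_i^2+2V_i$.

**The remaining clusters.** For any $i$ and $p\in P_i$, we have $\delta_i\le\mathrm{dist}(\widehat p,C)+\|\widehat p-c_i^\star\|$. Squaring and summing gives $n_i\delta_i^2\le2\,\mathrm{cost}(\widehat P_i,C)+2W_i$.

By (1), for every $j$ we have $\mathsf{OPT}_i+n_iR^2\le\gamma n_j(a_j^2+R^2)\le n_j\rho_j^2/36$. Hence
$$W_i\le2\,\mathsf{OPT}_i+2\sum_{p\in P_i}\|\xi_p\|^2\le2(\mathsf{OPT}_i+n_iR^2)+2T_i\le\frac M{18}+2T_i .$$
Together these give
$$\mathrm{cost}(\widehat P_i,C)-W_i\ \ge\ \tfrac12n_i\delta_i^2-2W_i\ \ge\ \tfrac12n_i\delta_i^2-\frac M9-4T_i. \tag{4}$$

**Summing.** Add (3) over the good indices and (4) over the at most $2f$ others. Since $fM\le\Phi$,
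$$\mathrm{cost}(\widehat P,C)-W\ \ge\ \frac\Phi2-\frac{2fM}9-2V-16T\ \ge\ \frac\Phi4-2V-16T. \tag{5}$$
This is the required bound on $\Phi$. $\square$

### B.2 Proof of Lemma 3.4: Long noise vectors

Let $\lambda:=1/(2b)$ and $Y_j:=\min\{|X_j|,\,X_j^2/R\}$. The inequality $e^x\le1+xe^x$ and the Bernstein condition give
$$\mathbb Ee^{\lambda Y_j}\le1+\frac\lambda R\,\mathbb E\big[X_j^2e^{\lambda|X_j|}\big]\le1+\frac\lambda R\sum_{m\ge0}\binom{m+2}2 2^{-m}=1+\frac{8\lambda}R .$$

On the event $\|X\|>R$, we have $\|X\|=\sum_jX_j^2/\|X\|\le\sum_jY_j$. Since $x^2\le e^x$ for $x\ge0$, on this event
$$\|X\|^2\le16b^2e^{\lambda\|X\|/2}\le16b^2e^{-\lambda R/2}\prod_je^{\lambda Y_j}.$$
By independence, the expectation in the lemma is at most $16b^2e^{-\lambda R/2+8\lambda d/R}$. As $R^2\ge32d$, this is at most $16b^2e^{-\lambda R/4}=16b^2e^{-R/(8b)}$. $\square$

### B.3 Proof of Theorem 3.1: Coresets under noise model I

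Let $N:=\sum_{p\in P}\|\xi_p\|^2$. The vectors $\xi_p$ are independent and centered, with $\mathbb E\|\xi_p\|^2=\theta d$. Hence $\mathbb EN=\theta nd$ and $\mathbb EV=\theta kd$. Lemma 3.4 gives $\mathbb ET\le16\tau\theta n$. By Markov's inequality, with probability at least $1-\frac3{15}=0.8$,
$$N\le15\,\theta nd,\qquad V\le15\,\theta kd,\qquad T\le240\,\tau\theta n. \tag{6}$$
Assume (6), and write $\nu:=N/\mathsf{OPT}$.

**Item 1.** Let $C\in\mathcal C$. We have $|\mathrm{dist}(\widehat p,C)-\mathrm{dist}(p,C)|\le\|\xi_p\|$ for each $p$, so Cauchy–Schwarz gives
$$|\mathrm{cost}(\widehat P,C)-\mathrm{cost}(P,C)|\le N+2\sqrt{N\,\mathrm{cost}(P,C)}\le(\nu+2\sqrt\nu)\,\mathrm{cost}(P,C).$$
Also $|\mathrm{cost}(S,C)-\mathrm{cost}(\widehat P,C)|\le\varepsilon\,\mathrm{cost}(\widehat P,C)$ with $\varepsilon\le1$. Thus $S$ is an $(\varepsilon+2\nu+4\sqrt\nu)$-coreset of $P$, and (6) gives item 1.

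**Item 2.** Let $\kappa:=1+4\varepsilon$, and let $C$ satisfy $\beta:=r_S(C)\le\alpha/\kappa$. Since $\beta\ge1$, we have $\kappa\le\alpha$. So $\varepsilon\le\frac12$ in both cases of item 2, and therefore $\frac{1+\varepsilon}{1-\varepsilon}\le\kappa\le3$. Then
$$\mathrm{cost}(\widehat P,C)\le\frac{\mathrm{cost}(S,C)}{1-\varepsilon}\le\frac{\beta\,\mathrm{cost}(S,C^\star)}{1-\varepsilon}\le\beta\kappa\,\mathrm{cost}(\widehat P,C^\star)\le\beta\kappa W.$$
From $\beta\kappa\le\alpha$ we get $\beta\kappa-1\le\beta\kappa(1-\frac1\alpha)\le3\beta(1-\frac1\alpha)$. Lemma 3.3 now yields
$$\mathrm{cost}(P,C)\le\mathsf{OPT}+12\beta\Big(1-\frac1\alpha\Big)W+8V+64T.$$
Divide by $\beta\,\mathsf{OPT}$, and use $\beta\ge1$ and $W\le2\,\mathsf{OPT}+2N$:
$$\frac{r_P(C)}{r_S(C)}\le1+24\Big(1-\frac1\alpha\Big)(1+\nu)+\frac{8V+64T}{\mathsf{OPT}}.$$
Substituting (6) proves item 2. $\square$

## C Why the separation factor needs a lower bound

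This example is not used in the proof. It shows that item 2, and likewise the corresponding bound of [CND], fails for $s=0.9$.

Take $k=d=2$, $\theta=1$ and Gaussian noise. Fix any $n$ divisible by $4$, and place $n/4$ points at each of $(\pm A,\pm B)$, where $B=A+\frac1{10\sqrt n}$. Let $A\to\infty$ with the noise vectors held fixed.

After division by $A$, both $P$ and $\widehat P$ converge to the corners of a square. The only optimal partitions of that configuration are the splits by the sign of the first or of the second coordinate. So for large $A$, only these two splits can be optimal for $P$ or $\widehat P$. On $P$ they cost $nB^2$ and $nA^2$ respectively. Hence $\mathsf{OPT}=nA^2$, and (1) and (2) hold with $\gamma=1$ and $s=0.9$.

Of two splits into equal halves, the cheaper one is the one whose means are farther apart. On $\widehat P$, the half-distances between the means are $A+g_1+o(1)$ and $B+g_2+o(1)$, where $g_1,g_2$ are independent $\mathcal N(0,1/n)$ variables. The first split is therefore optimal for $\widehat P$ with probability tending to $\Pr[\mathcal N(0,2)>0.1]>0.4$.

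In that case its centers $\widehat C$ induce the same split on $P$ for large $A$, so
$$r_P(\widehat C)-1\ge\frac{B^2-A^2}{A^2}\ge\frac1{5A\sqrt n}.$$
Item 2 with $S=\widehat P$, $\varepsilon=0$ and $\alpha=1$ would bound this by $O(n/\mathsf{OPT})=O(1/A^2)$ with probability at least $0.8$. This is impossible for large $A$.
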